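\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bpara}[1]{\bigskip\noindent{\bf #1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Br}{\mathcal{B}_\rho}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Limits of Modulo Time Encoding:\\ A Two-Thirds Law for Local Averages and a Linear Law under Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo event-driven sampling (MEDS) folds a bandlimited input into a fixed range and converts the result into trigger times, which report local averages of the folded signal. The recovery guarantee of Florescu and Bhandari requires a trigger rate proportional to $\rho$, the ratio of the input amplitude to the fold height. We study how far this rate can be lowered for bounded bandlimited inputs observed on the whole line, with fixed positive hysteresis. For exact averages over arbitrary nonuniform intervals, the critical rate has order $\rho^{2/3}$. Above it, every sequence of intervals determines every input up to a constant. Below it, we construct two trigonometric polynomials whose folded versions have identical averages over a suitable sequence. They produce identical trigger times in an asynchronous sigma-delta modulator whose switching levels are perturbed, even when the decoder knows the levels. For constant switching levels and a small fixed level of worst-case noise after folding, the linear rate is optimal: within a constant factor in the rate, the minimax error passes from the order of the noise to the order of the full amplitude. For the noiseless modulator with exactly constant levels, we prove sufficiency of the rate $\rho^{2/3}$ but no lower bound.
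\end{abstract}

\section{Introduction}

A time encoder represents a signal by the instants at which an integrator reaches a switching level. The asynchronous sigma-delta modulator (ASDM) is a standard example \cite{LT}. Its trigger times give the average of the input between consecutive triggers, so that decoding becomes a problem of reconstruction from local averages \cite{FG}. The ASDM works only while its input stays within a fixed range.

Unlimited sampling removes the corresponding restriction on uniform samplers by folding the input before it is measured, and it does so at a sampling rate independent of the amplitude \cite{BKR}. Florescu and Bhandari \cite{FB} brought this idea to the ASDM. Their MEDS architecture places a modulo-hysteresis nonlinearity \cite{FKB} in front of the modulator, and comes with a recovery algorithm and a hardware prototype.

\bpara{Bottleneck in the Trigger Rate.}
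Let $\Omega$ be the bandwidth and $\rho$ the ratio of the amplitude bound to the fold height. The guarantee in \cite[Lemma 3]{FB} requires several triggers between any two folds, and hence a rate of order at least $\rho\Omega$. The error bound \cite[Proposition 3]{FB} retains a term proportional to the number of folds times the trigger spacing. It is natural to ask whether the factor $\rho$ is due to the algorithm or to the encoder.

The encoder is a plausible cause. A point sample of the folded signal retains the input modulo the fold height, however fast the input moves. An average over many folds is close to a constant that depends only on the direction of motion. The informative data thus come from the times at which the input is slow. We determine how scarce these times can be, and how much can be hidden between them.

\bpara{Related Work.}
For point samples of finite-energy inputs, any rate above Nyquist gives uniqueness \cite{RO,BKR}. Romero and Shafkulovska \cite{RS} extended this to nonuniform samples and proved stability under an energy bound. They also showed that uniform folded sampling is unstable without such a bound. Beckmann and Jeschke \cite{BJ} give identifiability conditions for point samples of generalized hysteresis encoders. Under bounded noise, Yan et al.\ \cite[Theorem 1]{Yan} show that a rate of order $\rho^{1/N}\Omega$ suffices when the noise level is fixed below $2^{-N}$ times the modulo threshold. None of these results covers averages taken after folding. For MEDS, we know of no earlier guarantee at a sublinear rate for all inputs of a given amplitude, and of no lower bound that grows with $\rho$.

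Several of our tools are borrowed. Recovery from a stretch without folds is used in \cite{RO} and \cite[Section III]{FKB}. Here we must show that two competing inputs share such stretches. Our extrapolation from short windows is in the spirit of Kovrijkine's treatment of the Logvinenko--Sereda theorem \cite{Kov}. The examples use Euler--Maclaurin summation, the one-dimensional Borsuk--Ulam argument and the classical maximally flat polynomials.

\bpara{Contributions.}
For bounded bandlimited inputs observed on the whole line, and fixed positive hysteresis, we prove the following.
\begin{itemize}
\item Exact averages over any partition with gaps at most $c\rho^{-2/3}/\Omega$ determine the input up to a constant (Theorem \ref{th:upper}). This applies to the encoder of \cite{FB} without modification.
\item The exponent $2/3$ is optimal. There are partitions with gaps at most $C\rho^{-2/3}/\Omega$ on which two inputs have identical averages, although their difference oscillates by half a fold height (Theorem \ref{th:exact}). The same inputs collide in an ASDM with perturbed switching levels (Corollary \ref{cor:asdm}).
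\item With constant switching levels and a small fixed level of worst-case noise, a rate of order $\rho\Omega$ is necessary and sufficient (Theorem \ref{th:noise}). If only the derivative is wanted, with error $\rho^\alpha$ for a fixed $0<\alpha<1$, the rate can be lowered by a factor of order $\log\rho/\log\log\rho$ and no more.
\end{itemize}

\bpara{Notation.}
Let $\lambda$ be the modulo threshold and $h\in(0,\lambda)$ the hysteresis. We choose units in which $\Omega=1$ and the fold height $2\lambda-h$ is $1$. Then $0<h<1$ and $\lambda=(1+h)/2$. The class $\Br$ consists of the entire functions of exponential type at most $1$ that are real and bounded by $\rho$ on $\R$. We often use Bernstein's inequality: a bounded function of type $\sigma$ satisfies $\|g^{(j)}\|_\infty\le\sigma^j\|g\|_\infty$. The sawtooth function is $s(y)=y-\lfloor y+1/2\rfloor$.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $h$ and, in statements about the ASDM, on its bias $b$. We write $X\asymp Y$ for $cY\le X\le CY$.

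\bpara{Scope and Organization.}
Section \ref{sec:model} describes the encoder. Section \ref{sec:upper} gives the recovery guarantee, and Section \ref{sec:lower} gives the examples and lower bounds. The longer proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:conc} concludes.

\section{The Modulo Event-Driven Encoder}
\label{sec:model}

\subsection{The Modulo-Hysteresis Model}

We use the folding rule of \cite{FB}, with an arbitrary initial state.

\begin{definition}[Folding]
A folding of $g$ is a function $x=g-n$ with $|x|<\lambda$, where $n$ is a right-continuous integer-valued step function. Each jump of $n$, called a fold, has size $\pm1$ and occurs at a time $\tau$ with $x(\tau-)=\pm\lambda$, respectively.
\end{definition}

Adding an integer to $g$ leaves its foldings unchanged, and $-x$ is a folding of $-g$. After an upward fold, $x$ equals $\lambda-1=(h-1)/2$. This gives two properties.
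\begin{itemize}
\item[(P1)] The values of $g$ at consecutive folds differ by at least $h$.
\item[(P2)] On an interval where $g$ increases, $x=h/2+s(g-h/2)$ once $g$ has risen by $2$.
\end{itemize}

\begin{lem}[Averaging over Fast Folds]
\label{lem:fast}
Let $x$ be a folding of $g\in\Br$. If $\pm g'\ge v>0$ on an interval $I$, then
\[
\Big|\int_I\big(x\mp h/2\big)\,dt\Big|\le\frac4v+\frac{\rho|I|}{v^2}.
\]
\end{lem}
\begin{proof}
By symmetry, take $g$ increasing. The initial rise by $2$ takes time at most $2/v$ and contributes at most $3/v$. On the rest of $I$, use (P2) and the continuous periodic primitive $s^2/2\le1/8$ of $s$. Integration by parts gives
\[
\int s(g-h/2)\,dt=\Big[\frac{s^2(g-h/2)}{2g'}\Big]+\int\frac{s^2(g-h/2)\,g''}{2g'^2}\,dt,
\]
and $|g''|\le\rho$ completes the proof.
\end{proof}

\subsection{The ASDM and Local Averages}

A \emph{partition} is an increasing sequence $\{t_k\}_{k\in\Z}$ that is unbounded in both directions. Its \emph{cells} are the intervals $[t_k,t_{k+1}]$, its \emph{gaps} are their lengths, and $\langle x\rangle_k$ denotes the mean of $x$ on the $k$th cell.

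The ASDM has bias $b>\lambda$ and receives $x+\eta$, where the noise satisfies $\|\eta\|_\infty\le\varepsilon\le(b-\lambda)/2$. Its integrator moves strictly monotonically between switching levels of alternating sign and magnitude $\delta_k$. The trigger times are therefore characterized by the $t$-transform \cite{LT}
\begin{equation}
\label{eq:tt}
\int_{t_k}^{t_{k+1}}\big(b+(-1)^k(x+\eta)\big)\,dt=\delta_k+\delta_{k+1}.
\end{equation}
When the levels are known, the trigger times determine $\langle x+\eta\rangle_k$. The model in \cite{FB} has $\eta=0$ and $\delta_k=\delta$. For constant levels, we put $T=2\delta/b$, and \eqref{eq:tt} gives
\begin{equation}
\label{eq:gaps}
T/2\le t_{k+1}-t_k\le\frac{2b}{b-\lambda}\,T .
\end{equation}

\section{Recovery at Sublinear Trigger Rates}
\label{sec:upper}

Write the largest gap as $K/\rho$. The guarantee of \cite{FB} concerns bounded $K$. The following count suggests how large $K$ may be. An input bounded by $\rho$ can fold faster than the triggers for a time of order $K$ at most. Since $|g''|\le\rho$, it then remains slow for a time of order $1/K$, which contains about $\rho/K^2$ cells. These cells must account for about $K$ Nyquist intervals, which leads to the condition $K^3\le c\rho$.

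\subsection{Common Slow Points}

To turn this count into a proof, we need two inputs with the same data to be slow at the same time.

\begin{lem}[Common Slow Point]
\label{lem:slow}
Let $x_1,x_2$ be foldings of $g_1,g_2\in\Br$. Suppose that $|\langle x_1-x_2\rangle_k|\le1/10$ for all $k$, on a partition with gaps at most $T_{\max}$. If $4\sqrt\rho\le\sigma\le1/(32T_{\max})$, then every closed interval of length $2\rho/\sigma$ contains a point $t^*$ with
\[
|g_1'(t^*)|,\ |g_2'(t^*)|\le1000\,\sigma.
\]
\end{lem}
\begin{proof}
By the mean value theorem, each $g_i$ has a point in the interval where $|g_i'|\le\sigma$. If $|g_1'|\le\sigma$ throughout, take the point belonging to $g_2$. Otherwise there is a point $t^*$ with $|g_1'(t^*)|=\sigma$. By symmetry, assume $g_1'(t^*)=\sigma$.

On $W=[t^*,t^*+\sigma/(2\rho)]$ we have $\sigma/2\le g_1'\le2\sigma$, so $g_1$ rises by at least $4$. By (P2), $W$ contains an interval on which $x_1-h/2$ runs from $1/4$ to $1/2$. This interval has length at least $1/(8\sigma)$, so it contains a union $I$ of consecutive cells with $|I|\ge1/(16\sigma)$. The mean of $x_2$ on $I$ is therefore at least $h/2+1/4-1/10=h/2+0.15$.

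If $|g_2'(t^*)|>1000\sigma$, then $|g_2'|\ge999\sigma$ on $W$. Lemma \ref{lem:fast} then bounds the same mean by $h/2+0.07$, a contradiction.
\end{proof}

\subsection{Uniqueness and Stability}

The following result is proved in Section \ref{sec:proofs}.

\begin{theo}[Sufficient Recovery Condition]
\label{th:upper}
There are $c_0,C_0>0$, depending only on $h$, with the following property. Let $2\le K\le c_0\rho^{1/3}$ and $0\le\varepsilon\le1/10$, and consider a partition with gaps at most $K/\rho$. If $g_1,g_2\in\Br$ have foldings with $|\langle x_1-x_2\rangle_k|\le\varepsilon$ for all $k\in\Z$, then
\[
\|g_1'-g_2'\|_\infty\le\varepsilon K^{C_0K}.
\]
If also $\varepsilon K^{C_0K}<1/2$, then $\|g_1-g_2-n\|_\infty\le\varepsilon K^{C_0K}$ for some $n\in\Z$.
\end{theo}

In particular, for large $\rho$, exact averages with gaps at most $c_0\rho^{-2/3}$ determine the input up to an integer. At this rate a single cell may contain on the order of $\rho^{1/3}$ folds.

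\section{Indistinguishable Inputs}
\label{sec:lower}

\subsection{The Carrier}

Both examples perturb one periodic signal $g_0$. It consists of long steep ramps, joined by turns whose second derivative has the largest possible order. For a half-period $P$, put
\[
\omega=\pi/P,\qquad d=d(t)=\dist(t,P\Z).
\]

\begin{lem}[Carrier]
\label{lem:carrier}
Let $P\ge C$ and $\rho\ge CP^2$, and choose $A\in[\rho/2-1,\rho/2]$ with $A-h/2\in\Z$. There is an even real trigonometric polynomial $g_0$ of type at most $1/2$, with $g_0(0)=-A$ and $g_0(t+P)=-g_0(t)$, such that on $(0,P)$
\begin{equation}
\label{eq:carrier}
g_0'\asymp\frac{\rho\,d}{1+d}\Big(\frac1P+\frac1{(1+d)^2}\Big),\qquad
|g_0^{(j+1)}|\le C_j\Big(1+\frac1d\Big)g_0'\quad(j\ge1).
\end{equation}
In particular, $|g_0'|\asymp\rho d$ for $d\le1$, and $|g_0'|\ge c\rho/P$ for $d\ge1/P$.
\end{lem}
\begin{proof}
Fix an even Schwartz function $\varphi\ge0$ with integral $1$ and spectrum in $[-1/4,1/4]$. The even $P$-periodic weight $V=P(1+d)^{-1}+P^2(1+d)^{-3}$ satisfies
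\[
(1+|y|)^{-3}\le V(t-y)/V(t)\le(1+|y|)^3 .
\]
Hence $q=V*\varphi$ satisfies $q\asymp V$ and $|q^{(j)}|\le C_jq$.

Define $g_0(0)=-A$ and $g_0'=a_0q\sin\omega t$, with $a_0$ chosen so that $g_0(P)=A$. Since $|\sin\omega t|\asymp d/P$, we have $\int_0^Pq\sin\omega t\,dt\asymp P$, and so $a_0\asymp\rho/P$. This gives the first estimate. The second follows from Leibniz's rule, because every derivative of $\sin\omega t$ of positive order is bounded by $\omega\le C|\sin\omega t|/d$. The type is at most $1/4+\omega\le1/2$.
\end{proof}

The choice of $A$ keeps the extreme values away from the fold levels. This makes the folds stable under perturbation.

\begin{lem}[Folds of a Perturbed Carrier]
\label{lem:folds}
Let $u\in C^1(\R)$ and $n_j\in\Z$. Suppose that $|u-n_j|\le1/5$ and $|u'|\le1$ for $|t-jP|\le1/P$, and that $|u'|\le|g_0'|/2$ for $d\ge1/P$. Then $g_0+u$ has a folding $x$ with $x(0)=-h/2+u(0)-n_0$ whose folds in $[0,P]$ are all upward and occur at the levels
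\[
y\in\tfrac{h+1}2+\Z,\qquad -A+n_0+h+\tfrac12\le y\le A+n_1-\tfrac12 .
\]
The function $g_0+u$ meets each of these levels exactly once in $[0,P]$, with positive slope. The same description holds on $[jP,(j+1)P]$ after translation and multiplication by $(-1)^j$.
\end{lem}
\begin{proof}
Where $|g_0|\ge A-1/4$, we have $d\le C\rho^{-1/2}\le1/P$. There $g_0+u$ is within $9/20$ of $-A+n_0$ or of $A+n_1$, so it meets none of the levels. On the rest of $[0,P]$ we have $g_0'\ge c\sqrt\rho\ge2$, and hence $(g_0+u)'\ge g_0'/2$.

Start with $x=g_0+u-n_0+A-h/2$. This function first reaches $\lambda$ at the lowest listed level, and then folds at each following one. After the last fold, $x=g_0+u-n_1-A+h/2$. Thus $x(P)=h/2+u(P)-n_1$, which is the initial value required on the next half-period.
\end{proof}

\subsection{The Case of Exact Data}

Our main example shows that the exponent in Theorem \ref{th:upper} cannot be improved. Its proof is in Section \ref{sec:proofs}.

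\begin{theo}[Exact Collisions]
\label{th:exact}
For every $h\in(0,1)$ and $\rho\ge C$ there are trigonometric polynomials $g_+,g_-\in\Br$, with foldings $x_+,x_-$, such that $g_+-g_-$ has range $[-1/4,1/4]$ and
\[
F(t)=\int_0^t(x_+-x_-)\,dt'
\]
takes both signs on every interval of length $\Delta=C\rho^{-2/3}$.
\end{theo}

The polynomials have $O(\rho^{1/3})$ coefficients, whereas $F$ has at least $c\rho$ zeros per period. A dimension count therefore cannot supply the zeros. We prescribe only those near the turns of the carrier, and show that the folds generate the others.

\begin{cor}[Identical Averages and Trigger Times]
\label{cor:asdm}
The inputs of Theorem \ref{th:exact} have the following properties.
\begin{enumerate}
\item For every $T\ge2\Delta$ there is a partition with $t_k\in[kT,kT+\Delta]$ on which $\langle x_+\rangle_k=\langle x_-\rangle_k$ for all $k$.
\item For every $b>\lambda$ and $\delta>0$, with $T=2\delta/b$, there are levels $\delta_k\in[\delta,(1+4\Delta/T)\delta]$ for which the noiseless ASDM gives the same trigger times for $x_+$ and $x_-$.
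\end{enumerate}
\end{cor}
\begin{proof}
For 1), choose each $t_k$ to be a zero of $F$. For 2), put $t_0=0$ and $\delta_0=\delta$. Given $t_k$ and $\delta_k$, let $t^*$ be the next trigger of $x_+$ when the next level is $\delta$. Choose a zero $t_{k+1}\in[t^*,t^*+\Delta]$ of $F$, and define $\delta_{k+1}$ by \eqref{eq:tt}. The integrand lies in $(0,2b)$, so $0\le\delta_{k+1}-\delta\le2b\Delta=4\delta\Delta/T$. Negative indices are treated in the same way, backward in time. Since $F(t_k)=0$ for all $k$, \eqref{eq:tt} also holds for $x_-$.
\end{proof}

Theorem \ref{th:upper} and part 1) show that the largest gap bound which guarantees uniqueness on every partition is, in the original units,
\[
T_{\mathrm{crit}}\asymp\frac1\Omega\Big(\frac{2\lambda-h}{g_\infty}\Big)^{2/3},
\]
where $g_\infty$ is the amplitude bound. The analysis in \cite{FB} uses the ASDM only through its local averages and bounds on its gaps. No analysis of that kind can reach a smaller exponent on $\Br$. At a rate $\rho^\alpha$ with $\alpha<2/3$, the relative perturbation of the levels in part 2) is $O(\rho^{\alpha-2/3})$, which tends to zero.

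\subsection{The Case of Noisy Data}

When noise is allowed, the switching levels can stay constant, and the hidden difference can be of the order of the whole amplitude. It is a bandlimited staircase that climbs along the ramps and rests at an integer during each turn (proof in Section \ref{sec:proofs}).

\begin{prop}[Hidden Staircase]
\label{prop:stair}
Let $P\ge C$, $\rho\ge CP^2$ and $m=\lfloor P/(8\pi)\rfloor$. Let $n$ be an integer with $1\le n\le\min\{P^m,\rho/P^2\}$. There is a function $u$ with
\[
g_0+u\in\Br,\qquad \sup u-\inf u\ge\rho/4,\qquad\|u'\|_\infty\ge n/P,
\]
such that $g_0$ and $g_0+u$ have foldings $x_0$ and $x_u$ satisfying
\begin{equation}
\label{eq:stair}
\Big|\int_I(x_u-x_0)\,dt\Big|\le C_1\Big(\frac P\rho+e^{-P}|I|\Big)
\end{equation}
for every interval $I$ with $P/\rho\le|I|\le1/P$. Here $C_1\ge1$ depends only on $h$.
\end{prop}

A decoder is any map from trigger sequences to differentiable functions $\widetilde g$. For the ASDM with constant levels, define the minimax errors
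\[
\Err=\inf_{\text{decoders}}\ \sup\ \inf_{a\in\R}\|\widetilde g-g-a\|_\infty,\qquad
\Err'=\inf_{\text{decoders}}\ \sup\ \|\widetilde g'-g'\|_\infty .
\]
The suprema run over all $g\in\Br$, their foldings, all noises with $\|\eta\|_\infty\le\varepsilon$, and the resulting trigger sequences.

\begin{theo}[Trigger Rate under Noise]
\label{th:noise}
Let $\delta_k=\delta$, $T=2\delta/b$, $K=\rho T$ and $0<\varepsilon\le\min\{1/20,(b-\lambda)/2\}$.
\begin{enumerate}
\item If $K\le1$, $\rho\ge C$ and $\varepsilon\le c$, then $\Err\le C\varepsilon$.
\item If $K\ge C\varepsilon^{-1}\log(1/\varepsilon)$ and $\rho\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$, then $\Err\ge\rho/16$.
\item There are $c_\varepsilon,C_\varepsilon>0$, depending also on $\varepsilon$, such that for $C_\varepsilon\le K\le\log\rho$,
\[
\min\{K^{c_\varepsilon K},\rho/K^3\}\le\Err'\le K^{CK}.
\]
The lower bound obtained for one value of $T$ also holds for all larger $T$.
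\end{enumerate}
\end{theo}
\begin{proof}
For the upper bounds, let the decoder return any input in $\Br$ that is consistent with the trigger times. By \eqref{eq:tt}, the local averages of two consistent inputs differ by at most $2\varepsilon$. By \eqref{eq:gaps}, Theorem \ref{th:upper} applies with $\max\{2,CK\}$ in place of $K$.

For the lower bounds, suppose that
\begin{equation}
\label{eq:Prange}
C\log(1/\varepsilon)\le P\le c\min\{\varepsilon K,\sqrt{\varepsilon\rho}\},
\end{equation}
and put $T_0=2C_1P/(\varepsilon\rho)$. With suitable constants in \eqref{eq:Prange}, Proposition \ref{prop:stair} applies, and we have $T_0\le T/2$, $2T_0\le1/P$ and $C_1e^{-P}\le\varepsilon/2$.

Let $\{t_k\}$ be the noiseless trigger times of $x_0$, with $t_0=0$. Each cell splits into intervals with lengths in $[T_0,2T_0]$. Hence \eqref{eq:stair} gives $|\langle x_0-x_u\rangle_k|\le\varepsilon$. Take $\eta=\langle x_0-x_u\rangle_k$ on the $k$th cell. Then $x_u+\eta$ satisfies \eqref{eq:tt} with the same trigger times. The decoder gives one answer for both inputs, so
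\[
\Err\ge\rho/16,\qquad\Err'\ge n/(2P).
\]
For 2), take $P=C\log(1/\varepsilon)$ and $n=1$. For 3), take $P=c\varepsilon K$ and the largest admissible $n$. Finally, \eqref{eq:Prange} remains true when $T$ increases.
\end{proof}

For small fixed $\varepsilon$, parts 1) and 2) show that the rate in \cite{FB} has the optimal order in $\rho$. Point samples behave differently, since they tolerate noise of order $2^{-N}$ at a rate of order $\rho^{1/N}$ \cite{Yan}. By part 3), for fixed $\varepsilon$ and $\alpha\in(0,1)$, the lowest rate at which $\Err'\le\rho^\alpha$ has order $\rho\log\log\rho/\log\rho$. Part 3) also shows that the factor $K^{C_0K}$ in Theorem \ref{th:upper} is optimal up to the value of $C_0$.

\subsection{Inputs of Finite Energy}

On any finite record, both examples can be realized in the Paley--Wiener space used in \cite{FB}. The constructed signals have type at most $1/2$. Multiplying them by $\sin(\nu t)/(\nu t)$, with $0<\nu\le1/2$, gives finite-energy members of $\Br$. These converge to the original signals in $C^1$ on compact sets as $\nu\to0$.

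Both examples satisfy the hypotheses of Lemma \ref{lem:folds} with room to spare, and the proof of that lemma is local. By (P2), the initial state is forgotten after one ramp. The fold times therefore converge, and the primitives of the foldings converge uniformly on the record. For small $\nu$, the sign changes of Theorem \ref{th:exact} persist on the record with $2\Delta$ in place of $\Delta$, and \eqref{eq:stair} persists with $2C_1$ in place of $C_1$.

\section{Proofs}
\label{sec:proofs}

We prove Theorem \ref{th:upper}, Theorem \ref{th:exact} and Proposition \ref{prop:stair}, in this order.

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $u=g_1-g_2$ and
\[
T_{\max}=\frac K\rho,\quad\gamma=10^{-5}h,\quad\sigma=\frac\gamma{T_{\max}},\quad w=\frac\sigma\rho=\frac\gamma K,\quad R=\frac{3K}\gamma,\quad N=\lceil6R\rceil .
\]
Choose $c_0^3=\gamma^2/1000$. Then $\sigma^2/\rho\ge1000K$, so Lemma \ref{lem:slow} applies. Since $N\le19K/\gamma$, we also have
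\begin{equation}
\label{eq:ell}
\ell:=w/(4N)\ge12T_{\max}.
\end{equation}
Fix $t\in\R$. Lemma \ref{lem:slow} and the bound $|g_i''|\le\rho$ give an interval $W\subset[t,t+R]$ of length $w$ on which $|g_1'|,|g_2'|\le1001\sigma$. By (P1), the folds of each input in $W$ are more than $6T_{\max}$ apart.

Divide $W$ into consecutive blocks of length $6T_{\max}$, discarding the remainder. A block contains at most two folds in total, so it contains a cell whose interior has no fold of either input. On that cell, $x_1-x_2$ equals $u$ minus an integer. The cell therefore contains a point at which $u$ is within $\varepsilon$ of that integer. Across two adjacent blocks, $u$ varies by at most $12T_{\max}\cdot2002\sigma<1/4$. Hence all blocks give the same integer $n$.

Now split $W$ into $4N$ parts of length $\ell$. By \eqref{eq:ell}, each part contains a block. Using every second part, we find points $\xi_0<\dots<\xi_N$, at least $\ell$ apart, with $|u(\xi_j)-n|\le\varepsilon$.

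Let $p$ be the polynomial of degree at most $N$ that interpolates $u-n$ at these points. The denominators in Lagrange's formula have modulus at least $\ell^Nj!(N-j)!$. As $N\le7R$, this gives
\[
|p(t)|,\ |p'(t)|\le7\varepsilon\frac{(2R/\ell)^N}{N!}\le7\varepsilon\Big(\frac{8eR}w\Big)^N .
\]
The function $u-n-p$ has $N+1$ zeros in $W$, and its derivative has $N$. Its derivative of order $N+1$ is $u^{(N+1)}$, which is bounded by $\|u'\|_\infty$. Both $R^{N+1}/(N+1)!$ and $R^N/N!$ are at most $(e/6)^N\le1/2$. The interpolation remainder formula therefore gives
\[
|u(t)-n|,\ |u'(t)|\le7\varepsilon(8eR/w)^N+\tfrac12\|u'\|_\infty .
\]
Take the supremum over $t$ in the bound for $u'$ and absorb the last term. It follows that both $\|u'\|_\infty$ and $\sup_t\dist(u(t),\Z)$ are at most
\[
14\varepsilon(24eK^2/\gamma^2)^N\le\varepsilon K^{C_0K}.
\]
If this is less than $1/2$, the integer nearest to $u(t)$ is constant by continuity.
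\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $g_0$ be the carrier with $P=M\rho^{1/3}$, where the constant $M$ is chosen below, and put $w=1/P$. Throughout, $\rho$ is large and $o(1)$ refers to $\rho\to\infty$.

\medskip\noindent\emph{Step 1: Construction.}
Let $Z\subset[-w,w]$ consist of the endpoints $\pm w$, all multiples of $P/\rho$ in this interval, and all fold times of $g_0$ in it. Add one more point if necessary to make $m=|Z|$ even. Since $|g_0'|\le\rho/P$ on $[-w,w]$, (P1) gives
\[
P/M^3\le m\le CP/M^3+5,
\]
with $C$ independent of $M$. Fix $M$ so that $(3m+1)\omega\le1/2$ for large $P$. From now on, $\rho\asymp P^3$ and $m\asymp P$.

For $a\in[0,P]$, define
\[
U(t)=\mu_a\sin\omega(t-a)\prod_{z\in Z}\sin^3\omega(t-z),\qquad u=U',
\]
where $\mu_a>0$ is chosen so that $\|u\|_\infty=1/8$. Then $u$ has type at most $1/2$ and $u(t+P)=-u(t)$. For $|\theta|\le1$, Lemma \ref{lem:folds} applies to $g_\theta=g_0+\theta u$ with all $n_j=0$. It gives foldings with $x_\theta(t+P)=-x_\theta(t)$. Set $g_\pm=g_{\pm1}$ and $x_\pm=x_{\pm1}$. The difference $g_+-g_-=2u$ has range $[-1/4,1/4]$.

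The number $F(P)$ depends continuously on $a$. The values $a=0$ and $a=P$ give opposite functions $u$, and hence opposite values of $F(P)$. We fix $a$ so that $F(P)=0$. Then $F(t+P)=-F(t)$, so it is enough to study $F$ on $[-w,P-w]$.

\medskip\noindent\emph{Step 2: The turn $[-w,w]$.}
The function $u$ vanishes at $\pm w$ and at every fold of $g_0$ between them. By Lemma \ref{lem:folds}, all the $g_\theta$ have the same folds in $[-w,w]$. As $U(0)=0$, we get $F=2U$ there, and in particular $F(\pm w)=0$. Moreover, $U$ changes sign at every point of $Z$, with at most one exception caused by the factor $\sin\omega(t-a)$. Thus $F$ takes both signs on every subinterval of length $4P/\rho\le CP^{-2}$.

\medskip\noindent\emph{Step 3: Formulas on the ramp.}
A trigonometric polynomial of degree $3m+1$ in $\omega t$ that changes sign under $t\mapsto t+P$ has at most $3m+1$ zeros modulo $P$, counted with multiplicity. The function $U$ has that many real zeros, and at least $3m$ of them lie in $[-w,w]$. By Rolle's theorem,
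\begin{equation}
\label{eq:factor}
u(t)=\mu E(t)\sin\omega(t-\zeta_1)\sin\omega(t-\zeta_2),\qquad E(t)=\prod_{i=1}^{3m-1}\sin\omega(t-z_i),
\end{equation}
where $\mu\ne0$, $|z_i|\le w$ and $\zeta_1,\zeta_2\in\R$. We will not need the positions of $\zeta_1,\zeta_2$. Put $d_i(t)=\dist(t,\zeta_i+P\Z)$ and $r=\min\{d_1,d_2\}$, so that $|\sin\omega(t-\zeta_i)|\asymp\omega d_i(t)$.

Since $g_0(w)+A\asymp P$, Lemma \ref{lem:folds} gives $x_\theta=h/2+s(g_\theta-h/2)$ on $[w,P-w]$. For $w\le t\le P/2$ we therefore have
\begin{equation}
\label{eq:F}
F(t)=\int_w^t\big[s(g_0+u-h/2)-s(g_0-u-h/2)\big]\,dt'.
\end{equation}
We also have $F(P-w)=0$, $g_0(P-t)=-g_0(t)$ and $u(P-t)=-u(-t)$, and $s$ is odd almost everywhere. Hence $F(P-t)$ is given by \eqref{eq:F} with $u(-t')$ in place of $u(t')$ and $+h/2$ in place of $-h/2$. The argument below is unaffected by these changes, so we treat only $[w,P/2]$.

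Let $f_\theta=u/g_\theta'$. A fold time $\tau$ of $g_\theta$ at a fixed level satisfies $\partial\tau/\partial\theta=-f_\theta(\tau)$. Its contribution to $\int_w^tx_\theta$ is $-\max\{t-\tau,0\}$, which is Lipschitz in $\theta$. Differentiating in $\theta$ and integrating again, we obtain
\begin{equation}
\label{eq:G}
F(t)=\int_{-1}^1G_\theta(t)\,d\theta,\qquad
G_\theta(t)=\int_w^tu\,dt'-\sum_{w<\tau\le t}f_\theta(\tau)=\int_{(w,t]}f_\theta\;d\big[s(g_\theta-h/2)\big],
\end{equation}
where the sum runs over the folds of $g_\theta$.

We need four estimates for $E$:
\begin{align}
E'(t)/E(t)&\ge cP/t, && w<t\le P/3,\label{eq:E1}\\
|E^{(j)}(t)|&\le C_j(P/t)^jE(t), && 2w\le t\le P/2,\label{eq:E2}\\
E(t')&\le CE(t), && w\le t'\le t\le P/2,\label{eq:E3}\\
E(t')&\le Ce^{-cP}E(t), && w\le t'\le t/2,\quad t\le P/2.\label{eq:E4}
\end{align}
The first follows from $E'/E=\sum_i\omega\cot\omega(t-z_i)$ and $m\asymp P$. The second follows from Leibniz's rule, because each factor of $E$ is $\asymp\omega t$. For the third, $E$ increases up to $P/2-w$, and $|E'/E|\le C$ on $[P/2-w,P/2]$. For the fourth, integrate \eqref{eq:E1} over $[t/2,2t/3]$ and use \eqref{eq:E3}.

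\medskip\noindent\emph{Step 4: The outer part $[B/P,P/2]$ of the ramp.}
Here $B\ge4$ is a constant to be chosen, and the other constants in this step do not depend on it. We claim that if $B/P\le t\le P/2$ and $r(t)\ge BP^{-2}$, then, uniformly in $t$ and $\theta$,
\begin{equation}
\label{eq:main}
G_\theta(t)=f_\theta(t)\big[s(g_\theta(t)-h/2)+O(1/B)+o(1)\big].
\end{equation}

Put $\Lambda=P/t\ge2$ and $v=g_0'(t)$. By \eqref{eq:carrier}, $cP^2\le v\le CP^3$, and so $\Lambda/v\le C/B$. On $[t/2,t]$ we have $g_\theta'\asymp v$ and $|g_\theta^{(j+1)}|\le C_j\Lambda^jv$. With $D=(1/g_\theta')\,d/dt$, it follows that on this interval
\begin{equation}
\label{eq:Df}
|D^jf_\theta|\le Cv^{-j-1}\sum_{i=0}^j\Lambda^{j-i}|u^{(i)}|,\qquad0\le j\le6 .
\end{equation}
Let $s_0=s$, and let $s_{j+1}$ be the periodic primitive of $s_j$ with mean zero. Six integrations by parts in \eqref{eq:G} give
\begin{equation}
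\label{eq:EM}
G_\theta(t)=G_\theta(t/2)+\sum_{j=0}^5(-1)^j\Big[(D^jf_\theta)\,s_j(g_\theta-h/2)\Big]_{t/2}^{t}
+\int_{t/2}^t(D^6f_\theta)\,s_5(g_\theta-h/2)\,g_\theta'\,dt'.
\end{equation}
The term $j=0$ at the upper endpoint is the main term of \eqref{eq:main}. We estimate the other terms in three groups.

First, \eqref{eq:factor} and \eqref{eq:E2} give $|u^{(i)}(t)|\le C(\Lambda+1/r(t))^i|u(t)|$. Since $(\Lambda+1/r(t))/v\le C/B$, \eqref{eq:Df} shows that the terms $1\le j\le5$ at the upper endpoint are at most $C|f_\theta(t)|/B$.

Second, let $t'\in[t/2,t]$. For every $l\ge0$, the $l$th derivative of $\sin\omega(t'-\zeta_i)$ has modulus at most $\Lambda^l\omega\,(d_i(t')+1/\Lambda)$. As $1/d_i(t)\le Cv$ and $\Lambda\le Cv$, we have
\[
d_i(t')+1/\Lambda\le C\,d_i(t)\,\frac v\Lambda\,\big(1+\Lambda(t-t')\big).
\]
Consequently,
\begin{equation}
\label{eq:uder}
|u^{(i)}(t')|\le C\Lambda^i|u(t)|\Big(\frac v\Lambda\Big)^2H(t'),\qquad H(t')=\big(1+\Lambda(t-t')\big)^2\frac{E(t')}{E(t)},\qquad i\le6.
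\end{equation}
If $t\le P/3$, then \eqref{eq:E1} gives $\int_{t/2}^tH\le C/\Lambda$. If $t>P/3$, then $\Lambda\le3$, and \eqref{eq:E3} gives $\int_{t/2}^tH\le CP^3\le Cv^2$. In both cases $\int_{t/2}^tH\le C(v/\Lambda)^2/\Lambda$. The integral in \eqref{eq:EM} is therefore at most
\[
C\Big(\frac\Lambda v\Big)^6|u(t)|\Big(\frac v\Lambda\Big)^4\frac1\Lambda
=C\,\frac{|u(t)|}v\,\frac\Lambda v\le\frac{C|f_\theta(t)|}B .
\]

Third, the condition $r(t)\ge P^{-2}$ implies $|\mu|E(t)\le CP^6|u(t)|$. By \eqref{eq:E4}, $|u|\le CP^6e^{-cP}|u(t)|$ on $[w,t/2]$. There are $O(P^3)$ folds, so $|G_\theta(t/2)|\le P^Ce^{-cP}|f_\theta(t)|$. By \eqref{eq:E4}, \eqref{eq:Df} and \eqref{eq:uder}, the terms at the lower endpoint in \eqref{eq:EM} obey the same bound. This proves \eqref{eq:main}.

Fix $B$ so that the two error terms in \eqref{eq:main} total less than $1/8$ for large $P$. If $s(g_0(t)-h/2)=\pm1/4$, then $\pm s(g_\theta(t)-h/2)\ge1/8$ for all $\theta$. If also $r(t)\ge BP^{-2}$, then $F(t)$ has the sign of $\pm u(t)$. Every subinterval of $[B/P,P/2]$ of length $CBP^{-2}$ contains an interval on which $r\ge BP^{-2}$ and $g_0$ rises by $1$. There $u$ has constant sign, so $F$ takes both signs.

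\medskip\noindent\emph{Step 5: The inner part $[w,B/P]$ of the ramp.}
Here $u$ varies as fast as the folds occur, so we use monotonicity in place of \eqref{eq:EM}. Constants may now depend on $B$. On this interval $g_\theta'\asymp P^2$ and $|g_\theta''|\le CP^3$. We also have
\begin{equation}
\label{eq:tiny}
|u|\le Ce^{-cP}.
\end{equation}
To see this, choose $t_1\in[P/4,P/3]$ with $r(t_1)\ge cP$. Then $|\mu|E(t_1)\le C|u(t_1)|\le C$, and \eqref{eq:E4} applies.

Let $N$ be a large constant, on which the other constants will not depend. Any subinterval of $[w,B/P]$ of length $8NP^{-2}$ contains an interval $I$ of length $NP^{-2}$ at distance at least $NP^{-2}$ from $[-w,w]$ and from both sets $\zeta_i+P\Z$. Replacing $u$ by $-u$ only changes the sign of $F$, so we may assume $u>0$ on $I$. By \eqref{eq:factor} and \eqref{eq:E1},
\[
cP^2-2P^2/N\le u'/u\le CP^3\quad\text{on }I.
\]
For large $N$ and $P$, the function $f_0=u/g_0'$ therefore satisfies
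\begin{equation}
\label{eq:growth}
f_0'/f_0\ge\kappa g_0'\quad\text{on }I,
\end{equation}
with $\kappa>0$ independent of $N$. Thus, as a function of the level $y=g_0(t)$, $f_0$ grows at least as fast as $e^{\kappa y}$.

Let $\tau_1<\dots<\tau_L$ be the folds of $g_0$ in $I$, omitting the first and the last. Then $L\ge cN-3$. Put $\beta=P^{-4}$. By \eqref{eq:tiny}, the fold of $g_\theta$ at the level $g_0(\tau_l)$ lies in $(\tau_l-\beta,\tau_l+\beta)$. On this short interval $f_\theta=(1+o(1))f_0(\tau_l)$, the integral of $u$ is $o(f_0(\tau_l))$, and $g_0$ changes by $o(1)$. Using $u\,dt=f_0\,dy$, we obtain from \eqref{eq:G} and \eqref{eq:growth}
\begin{align*}
F(\tau_{l+1}-\beta)-F(\tau_l-\beta)&\ge2f_0(\tau_l)\Big(\frac{e^\kappa-1}\kappa-1-o(1)\Big)\ge cf_0(\tau_1),\\
F(\tau_{l+1}+\beta)-F(\tau_l+\beta)&\le2f_0(\tau_{l+1})\Big(\frac{1-e^{-\kappa}}\kappa-1+o(1)\Big)\le-cf_0(\tau_1).
\end{align*}

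It remains to bound the initial values. Put $t^*=\tau_1+\beta$. From \eqref{eq:factor}, \eqref{eq:E1} and $r(t^*)\ge P^{-2}$, we get
\[
|u(t')|\le Cu(t^*)\big(1+P^2(t^*-t')\big)^2e^{-cP^2(t^*-t')},\qquad w\le t'\le t^*.
\]
The folds of each $g_\theta$ are at least $cP^{-2}$ apart here. Inserting the last bound in \eqref{eq:G} gives
\[
|F(\tau_1\pm\beta)|\le CP^{-2}u(t^*)\le Cf_0(\tau_1).
\]
If the constant $N$ is large enough, summing the $L-1$ increments yields $F(\tau_L-\beta)>0>F(\tau_L+\beta)$.

\medskip\noindent\emph{Step 6: Conclusion.}
The regions in Steps 2, 4 and 5, with their reflections and translates, cover $\R$. Each has length at least $1/P$, and $F$ takes both signs on every subinterval of length $CP^{-2}$ of any one of them. An interval of length $2CP^{-2}$ meets at most two regions, so it contains such a subinterval. Finally, $P^{-2}\asymp\rho^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stair}]
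Define
\[
S(t)=\sum_{j\ge1}\frac{\sin^2\omega t}{(\omega t-j\pi)^2}.
\]
The same sum over all $j\in\Z$ equals $1$. Hence $0\le S\le1$, the function $S$ has type at most $2\omega$, and $S(jP)$ equals $1$ for $j\ge1$ and $0$ otherwise. Estimating $S$ for $t\le P/2$ and $1-S$ for $t\ge P/2$ gives
\[
4S(1-S)\le\min\Big\{1,\frac{C\sin^2\omega t}{1+|t|/P}\Big\}.
\]
Let $p(y)=c_m\int_0^y(z(1-z))^{m-1}dz$ with $c_m=(2m-1)\binom{2m-2}{m-1}\le2m\,4^{m-1}$. This polynomial increases from $p(0)=0$ to $p(1)=1$. The step $\Theta=p\circ S$ has type at most $4m\omega\le1/2$. Since $|S'|\le2\omega$,
\[
|\Theta'(t)|\le\big(4S(1-S)\big)^{m-1}\le\frac{C\min\{1,Cd/P\}^{2m-6}}{(1+|t|/P)^2}.
\]

Put $J=\lfloor\rho/(2n)\rfloor$ and
\[
u(t)=n\sum_{i=0}^{J-1}\Theta(t-iP).
\]
Then $0\le u\le\rho/2$, so $g_0+u\in\Br$. The numbers $n_j=u(jP)$ are integers, with $n_0=0$, $n_1=n$ and $n_J=nJ\ge\rho/4$. This gives the stated lower bounds on the oscillation and the slope of $u$.

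Summing the estimate for $\Theta'$ gives $|u'|\le Cn\min\{1,Cd/P\}^{2m-6}$. For large $P$, the bound $n\le\rho/P^2$ implies $|u'|\le|g_0'|/4$ where $d\ge1/P$. The bound $n\le P^m$ implies
\begin{equation}
\label{eq:flat}
|u'(t)|\le e^{-P},\qquad|u(t)-n_j|\le e^{-P}|t-jP|\qquad\text{for }|t-jP|\le1.
\end{equation}
Thus Lemma \ref{lem:folds} applies. Let $P/\rho\le|I|\le1/P$, and consider two cases.
\begin{enumerate}
\item \emph{$d\ge1/P$ throughout $I$.} Both inputs move in the same direction, with speed at least $c\rho/P$. Lemma \ref{lem:fast} bounds the left side of \eqref{eq:stair} by $CP/\rho+CP^2|I|/\rho\le CP/\rho$.

\item \emph{$I$ lies within $2/P$ of some $jP$.} After a translation and a change of sign, assume $j=0$. By Lemma \ref{lem:folds}, $x_u(t)-x_0(t)=u(t)-n_0$ unless a fold level $y$ of $g_0$, on the half-period containing $t$, lies between $g_0(t)$ and $g_0(t)+u(t)-n_0$. In that event, let $\tau$ be the corresponding fold time of $g_0$. It has the same sign as $t$, and $|\tau|\le1$. By \eqref{eq:carrier} and \eqref{eq:flat},
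\[
c\rho\,|t|\,|t-\tau|\le|g_0(t)-y|\le e^{-P}|t|.
\]
So the exceptional times lie within $Ce^{-P}/\rho$ of a fold of $g_0$. By (P1), the folds with $|\tau|\le3/P$ are at least $cP/\rho$ apart. As $|I|\ge P/\rho$, the exceptional subset of $I$ has measure at most $Ce^{-P}|I|$. On this subset $|x_u-x_0|\le2$, and elsewhere in $I$ we have $|x_u-x_0|\le e^{-P}$.
\end{enumerate}
In both cases \eqref{eq:stair} follows.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conc}

\bpara{Summary of Results.}
We studied the rate needed to recover bounded bandlimited inputs from averages of their folded versions, for fixed positive hysteresis and observation on the whole line. With exact averages on an arbitrary partition, the linear dependence on the dynamic range in \cite{FB} can be reduced to $\rho^{2/3}$ and no further. With a small fixed level of worst-case noise at the ASDM input, it cannot be reduced at all. Both limits come from inputs that fold rapidly on long ramps and reverse direction abruptly.

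\bpara{Future Work.}
Three questions are not settled here.
\begin{enumerate}
\item Corollary \ref{cor:asdm} perturbs the switching levels, and Theorem \ref{th:noise} uses noise. Neither gives a lower bound for the noiseless ASDM with exactly constant levels. A better guarantee for that model would have to use more than bounds on the gaps.
\item Theorem \ref{th:upper} shows that every consistent reconstruction is accurate, but does not give an efficient way to compute one. Its proof suggests locating the slow windows and extrapolating from them.
\item Our bounds concern the worst case. Random inputs or random noise may admit lower rates.
\end{enumerate}

\end{document}
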